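# One Private Regression Coefficient Costs as Much as All of Them in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sample size needed to privately estimate one coefficient of a $d$-dimensional linear regression with anti-concentrated covariates. Let $k=\varepsilon^{-1}\log(1/\delta)$. With unlimited computation, $\Theta(d+k)$ samples are necessary and sufficient, and the optimal error is $\Theta(1/\sqrt n+1/(n\varepsilon))$. In polynomial time the answer is $d+k\min\{r,d\}$ up to subpolynomial factors, where $r$ is the radius of the covariates. The upper bound uses linear programming, and the lower bound assumes the planted dense subgraph conjecture. For $r\ge d$, it follows that subsample-and-aggregate, which can release every coefficient, is essentially optimal for releasing one. The same factor of $d$ is necessary in logistic regression with a parameter in the unit ball. A superconstant gap already follows from $\mathsf{NP}\not\subseteq\mathsf{BPP}$.

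## 1 Introduction

A regression often adjusts for many covariates in order to report one number. One would hope that the price of privacy then reflects the one number and not the many covariates. Asi, Duchi, and Talwar [1] pursue this hope by privately certifying that a fit is stable and then releasing a coordinate with noise proportional to its local sensitivity. Their certificate succeeds only above a sample size that grows with the dimension and the scale of the covariates, and they ask whether this is fundamental. We show that, for anti-concentrated covariates, privacy imposes no such penalty statistically but does impose one computationally, and we find its exponent.

We observe $Z=((x_i,y_i))_{i=1}^n$ with $x_i\in\mathbb R^d$ and wish to estimate the first coordinate $\theta_1$ of a regression parameter. Our models are rotation invariant, so this covers every functional $u^T\theta$ with $\|u\|_2=1$. Two samples are *neighbors* if they differ in at most one record.

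**Definition 1** ([2]). A mechanism $M$ is $(\varepsilon,\delta)$-*differentially private* if $\mathbb P(M(Z)\in A)\le e^\varepsilon\,\mathbb P(M(Z')\in A)+\delta$ for all neighbors $Z,Z'$ and measurable $A$.

Throughout, $d\ge3$, $0<\varepsilon\le1$, $0<\delta\le\varepsilon^2/400$, and
$$k:=\frac1\varepsilon\log\frac1\delta .$$

The baseline is subsample-and-aggregate [3], which fits about $k$ regressions on disjoint blocks of size about $d$. Combined with private averaging [4], it releases all $d$ coordinates, each to constant accuracy, from $\widetilde O(dk)$ samples. For covariates of radius $r$, the mechanism of [1] needs $n\gtrsim\kappa r^2k/\lambda_{\min}$, where $\kappa$ and $\lambda_{\min}$ are the condition number and least eigenvalue of the Hessian.

Linder et al. [5] show that an additive overhead of about $k$ samples is possible for well-concentrated statistics, at the price of $n^{\Theta(k)}$ evaluations. Brown et al. [6] treat single coefficients directly, saving a factor $t$ over subsample-and-aggregate in time $e^{O(t)}\mathrm{poly}(n,d)$. Their lower bound counts queries to an arbitrary monotone statistic, so it does not restrict algorithms that use the structure of regression.

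Computational barriers for private estimation have also been derived from the hardness of robust estimation [7, 8, 9]. For Gaussian covariates, the relevant stability property becomes efficiently certifiable near $n=d+(dk)^{2/3}$ [8], far below $dk$. These results leave open whether an efficient mechanism can always beat $dk$ by a polynomial factor when only one coefficient is wanted.

### 1.1 Informal development and main results

Let $X$ be the design matrix, and suppose $Xv$ has fewer than $k/2$ nonzero entries. Moving $\theta$ along $v$ then changes only those responses, and a private mechanism cannot follow the move. We can therefore test any given design by simulating responses and checking the mechanism's answer. Success certifies that the column space of $X$ has no sparse vector. Thus *every* accurate private estimator contains a stability certificate, whether or not it is built around one as in [1].

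Such certificates are hard to produce. From a graph we build a subspace that is well spread if the graph is random, and that contains a very sparse vector if the graph has a small dense subgraph.

On the positive side, linear programming can certify that no record carries more than an $O(r/n)$ share of the $\ell_1$ norm of any vector $Xv$. This protects against about $n/r$ changes, and we turn it into a mechanism that works once $n/r\gtrsim k$.

The resulting sample sizes are as follows.

| Model | Unlimited computation | Polynomial time |
|---|---|---|
| Linear, radius $r\ge12\sqrt d$ | $\Theta(d+k)$ | $d+k\min\{r,d\}$ |
| Linear, no radius bound | $\Theta(d+k)$ | $dk$ |
| Logistic, bounded linear predictor | $O(d+1/\varepsilon)$ | $d/\varepsilon$ |

For $k\le\mathrm{poly}(d)$, the last column is tight up to $d^{o(1)}$ under Conjecture 1 below. At $k=d$, the gap for the linear model without a radius bound is $d$ against $d^{2-o(1)}$.

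## 2 Preliminaries: model classes, private mechanisms, and hardness assumptions

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, and $C$ for numerical constants.

### 2.1 Model classes

We assume the small-ball condition [10]
$$P\big(|x^Tv|\ge\|v\|\big)\ge\tfrac18\qquad\text{for all }v\in\mathbb R^d.\tag{1}$$

- The **linear class** $\mathcal L_d(r)$, for $r\le\infty$, contains the distributions satisfying (1), $\|x\|\le r$, and $y=x^T\theta+\xi$. Here $\theta\in\mathbb R^d$ is arbitrary, and given $x$ the noise $\xi$ is symmetric with $\mathbb E[e^{|\xi|}\mid x]\le3$. Standard normal noise qualifies. The moment bound gives $\mathbb E[|\xi|\mid x]\le1.1$ and $\mathbb E[\xi^2\mid x]\le4$.
- The **logistic class** $\mathcal G_d$ contains the distributions satisfying (1), $|x^T\theta|\le1$ almost surely, and $P(y\mid x)=1/(1+e^{-yx^T\theta})$ for $y=\pm1$. These conditions force $\|\theta\|\le1$.

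A mechanism is $\alpha$-*accurate* on a class if $|M(Z)-\theta_1|\le\alpha$ with probability at least $2/3$ for $Z\sim P^n$, for every $P$ in the class. Privacy must hold on all inputs.

A mechanism is *efficient* if it is a randomized algorithm running in time polynomial in $n$, $d$, and the bit length of the data. Real inputs are read to polynomially many bits. Rounding each record preserves privacy, and the continuous variables in our reductions can be sampled to any such precision, so we do not track rounding.

### 2.2 Privacy building blocks

We use two standard consequences of privacy. If $Z,Z'$ differ in $s$ records, then
$$\mathbb P(M(Z)\in A)\le e^{s\varepsilon}\big(\mathbb P(M(Z')\in A)+\delta/\varepsilon\big),\qquad d_{\rm TV}(M(Z),M(Z'))\le2s\varepsilon.\tag{2}$$

Call statistics $G_0,\dots,G_{3K}$ with values in $[-\infty,\infty)$ a *ladder* if
$$G_{j+1}(Z')\le G_j(Z)\qquad\text{for all neighbors }Z,Z'\text{ and }j<3K.$$
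Taking $Z'=Z$ shows that a ladder is nonincreasing. Such interleaved sequences underlie [5, 6, 11]. The following algorithm combines propose-test-release [12] with averaging along a ladder, in the manner of the average-of-quantiles mechanism of [6].

> **Algorithm 1: Test and release for two ladders**
>
> **Require:** ladders $G^+,G^-$ indexed by $0,\dots,3K$, and a public width $W$.
>
> i. Let $s(Z)$ be the largest $s\in\{1,\dots,K\}$ such that, for both signs, $G^\pm_{2K+s}$ is finite and $G^\pm_{K-s}-G^\pm_{2K+s}\le W$. If there is none, set $s(Z)=0$.
>
> ii. If $s(Z)+\mathrm{Lap}(2/\varepsilon)\le2k$, return $\perp$.
>
> iii. Let $T(Z)=\frac1{2(K+1)}\sum_{j=K}^{2K}(G_j^+-G_j^-)$, or $T(Z)=0$ if some term is infinite. Return $T(Z)+\mathrm{Lap}\big(\frac{2W}{K\varepsilon}\big)$.

**Lemma 1.** *Algorithm 1 is $(\varepsilon,\delta)$-differentially private. If $K\ge Ck$ and $s(Z)=K$, then with probability at least $0.98$ it returns a number within $CW/(K\varepsilon)$ of $T(Z)$.*

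See Appendix A.1 for the proof.

### 2.3 Hardness assumptions

Fix $a\in(0,1/10)$. The *null graph* is the Erdős–Rényi graph $G(\nu,\nu^{a-1})$. The *planted graph* is the same, except that pairs inside a uniformly random set $S$ of $\lfloor\nu^a\rfloor$ vertices are joined with probability $|S|^{a/2-1}$.

**Conjecture 1** (planted dense subgraph). *For each fixed $a\in(0,1/10)$, no randomized polynomial-time algorithm distinguishes these graphs with error probability $o(1)$.*

This is a special case of the dense-versus-random conjecture [13, 14], which predicts hardness whenever the planted log-density is below the ambient one. Here the two are $a/2$ and $a$. Low-degree polynomial tests provably fail in this regime [15].

For worst-case hardness we use the following theorem.

**Fact 1** ([16]). *Suppose $\mathsf{NP}\not\subseteq\mathsf{BPP}$ and fix $g>1$. No randomized polynomial-time algorithm, given $s$ and a rational basis of a subspace $V\subset\mathbb R^N$, distinguishes $\min_{c\in V\setminus\{0\}}\|c\|_0\le s$ from $\min_{c\in V\setminus\{0\}}\|c\|_0\ge gs$.*

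## 3 Release algorithms and their limits

### 3.1 Releasing one coefficient

Given losses $L_0,\dots,L_{3K}$, we run Algorithm 1 with $W=280$ on the tilted minima
$$G_j^\pm(Z):=\inf_{\vartheta\in\mathbb R^d}\Big\{\frac{40}nL_j(\vartheta)\pm\vartheta_1\Big\}.\tag{3}$$
With unlimited computation we take the trimmed absolute losses
$$L_j(\vartheta)=\min_{|I|\le j}\sum_{i\notin I}|y_i-x_i^T\vartheta|,\qquad K=\lfloor n/60\rfloor.\tag{4}$$

For an efficient substitute, define for $A\subset[n]$ and $(v,v_0)\in\mathbb R^d\times\mathbb R$
$$\Phi_A(v,v_0):=3n|v_0|+\sum_{i\in A}|v_0y_i-x_i^Tv| .$$
Call $A$ *$m$-spread* if
$$m\,|v_0y_i-x_i^Tv|\le\Phi_A(v,v_0)\qquad\text{for all }i\in A\text{ and all }(v,v_0).\tag{5}$$
A union of $m$-spread sets is $m$-spread, so there is a largest one, $A_m$. This is an $\ell_1$ version of the largest good subset of Brown, Hopkins, and Smith [17]. Linear programming certificates like (5) are familiar from compressed sensing [18]. We take
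$$L_j(\vartheta)=\frac K{K+j}\,\Phi_{A_{K+j}}(\vartheta,1),\qquad K=\Big\lfloor\frac n{40(r+\log n)}\Big\rfloor.\tag{6}$$

**Theorem 1.** *The following mechanisms are $(\varepsilon,\delta)$-differentially private. For each $P\in\mathcal L_d(r)$, each error bound holds with probability at least $0.9$.*

*(i) For any $r\le\infty$, if $n\ge C(d+k)$, the mechanism based on (4) satisfies*
$$|M(Z)-\theta_1|\le C\Big(\frac1{\sqrt n}+\frac1{n\varepsilon}\Big).$$

*(ii) The mechanism based on (6) is efficient. If $n\ge C(d+k(r+\log n))$, it satisfies*
$$|M(Z)-\theta_1|\le C\Big(\frac1{\sqrt n}+\frac{r+\log n}{n\varepsilon}\Big).$$

*(iii) For any $r\le\infty$, if $n\ge Cdk$, subsample-and-aggregate is efficient and has error at most $C$.*

Section 4 gives the proof. Part (iii) is standard and is included for comparison. Part (i) is optimal up to constants, as we verify in Appendix A.2:

**Proposition 1.** *Let $r\ge6\sqrt d$. If an $(\varepsilon,\delta)$-differentially private mechanism is $\alpha$-accurate on $\mathcal L_d(r)$ for some finite $\alpha$, then $n\ge\max\{d,k/2\}$ and $\alpha\gtrsim1/\sqrt n+1/(n\varepsilon)$.*

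### 3.2 Lower bounds for efficient mechanisms

In the following statements $d\to\infty$. The parameters $n,\varepsilon,\delta,\alpha$ are functions of $d$ computable in time $\mathrm{poly}(d)$, and $k\le\mathrm{poly}(d)$. Our main result rules out every such error bound $\alpha$, however large.

**Theorem 2.** *(a) Assume Conjecture 1. Fix $\omega\in[\frac12,1]$ and $\gamma>0$, and let $r\ge12d^\omega$. No efficient $(\varepsilon,\delta)$-differentially private mechanism is $\alpha$-accurate on $\mathcal L_d(r)$ with*
$$n\le k\,d^{\,\omega-\gamma}.$$

*(b) Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. No efficient $(\varepsilon,\delta)$-differentially private mechanism is $\alpha$-accurate on $\mathcal L_d(\infty)$ with $n=O(k)$. In particular, when $k\ge d$ the sample size in Theorem 1(i) is not efficiently attainable.*

*Both parts hold even if accuracy is required only for standard normal noise and $\|\theta\|\le R:=1000\,\alpha d/\sqrt\delta$.*

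The same obstacle applies to the first step of the procedure in [1], a private lower bound on the least eigenvalue.

**Corollary 1.** *Under the assumptions of Theorem 2(a), let $n\le kd^{\,\omega-\gamma}$. No efficient $(\varepsilon,\delta)$-differentially private $\widehat\lambda$ satisfies both $\mathbb P(\widehat\lambda>\lambda_{\min}(X^TX/n))\le\delta$ on every sample and $\mathbb P(\widehat\lambda>0)\ge2/3$ under every $P\in\mathcal L_d(r)$.*

Theorem 2 uses large parameters and responses. The factor $d$ persists when both are bounded.

**Theorem 3.** *Consider $\frac1{20}$-accurate estimation on the logistic class $\mathcal G_d$.*

*(a) It is possible under $(\varepsilon,0)$-differential privacy with $C(d+1/\varepsilon)$ samples, and efficiently with $Cd/\varepsilon$ samples.*

*(b) Assume Conjecture 1 and fix $\gamma>0$. No efficient $(\varepsilon,\delta)$-differentially private mechanism achieves it with $n\le d^{1-\gamma}/\varepsilon$. Moreover, no efficient estimator, private or not, achieves it from $\mathrm{poly}(d)$ samples of $(1-\eta)P+\eta Q$ for all $P\in\mathcal G_d$, all $Q$, and all $\eta\le d^{-1+\gamma}$.*

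We prove the lower bounds in Sections 5 and 6, and Theorem 3(a) in Appendix A.3.

### 3.3 Dimension scaling and commentary

For covariates in a ball of radius $r\asymp\sqrt d$ and a well-conditioned Hessian with eigenvalues of constant order, the guarantee of [1] begins at $n\asymp r^2k\asymp dk$. Condition (1) is stronger than a bound on the least eigenvalue, and it lowers the efficient threshold to $d+rk$. Theorem 2 shows that the first power of $r$ is correct until $r$ reaches $d$, where subsample-and-aggregate takes over.

The second half of Theorem 3(b) concerns a classical issue in robust statistics. Affine equivariant M-estimators of scatter break down at a contamination level of order $1/d$ [19]. Hardt and Moitra [20] give computational evidence for a related threshold in subspace recovery, using the small-set expansion hypothesis. Theorem 3 shows that, under Conjecture 1, the $1/d$ barrier applies to every efficient estimator of even one logistic coefficient on $\mathcal G_d$.

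## 4 Stability of the tilted minima

**Lemma 2.** *For both (4) and (6), the statistics (3) are ladders. For (6) they are computable in polynomial time.*

*Proof.* Let $Z,Z'$ agree outside index $i_0$. It suffices to prove $L^{Z'}_{j+1}\le L^Z_j$ pointwise. For (4), add $i_0$ to the trimmed set.

For (6), let $A=A_{m+1}(Z')$ and $A^-=A\setminus\{i_0\}$. By (5), record $i_0$ contributes at most a $1/(m+1)$ share of $\Phi^{Z'}_A$. Hence
$$\Phi^Z_{A^-}=\Phi^{Z'}_{A^-}\ge\frac m{m+1}\Phi_A^{Z'}\ge m\,|v_0y_i-x_i^Tv|\qquad(i\in A^-).$$
So $A^-$ is $m$-spread for $Z$, and therefore $A^-\subset A_m(Z)$. It follows that
$$\frac{\Phi^{Z'}_{A_{m+1}(Z')}}{m+1}\le\frac{\Phi^Z_{A^-}}m\le\frac{\Phi^Z_{A_m(Z)}}m,$$
which is the claim for $m=K+j$.

To compute $A_m$, start from $A=[n]$ and repeatedly delete an index that violates (5). Since $\Phi_A$ increases with $A$, no member of $A_m$ is ever deleted, and the process stops at $A_m$. Testing an index means maximizing $v_0y_i-x_i^Tv$ subject to $\Phi_A\le1$, which is a linear program. So is (3). ∎

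### 4.1 Proof of Theorem 1

Lemmas 1 and 2 give privacy in (i) and (ii), and efficiency in (ii).

The sets $\{x:|x^Tv|\ge1\}$ have VC dimension $O(d)$. By (1) and uniform convergence, for $n\ge Cd$, with probability at least $0.999$,
$$\#\{i:|x_i^Tv|\ge\|v\|\}\ge n/10\qquad\text{for all }v.\tag{7}$$
Condition on such an $X$. By Chebyshev's and Markov's inequalities, with probability at least $1-8/n$,
$$\|\xi\|_1\le2n,\qquad\|\xi\|_\infty\le2\log n.\tag{8}$$

*In case (ii), no record is deleted on the event (8).* Put $w=v_0\theta-v$, so that $v_0y_i-x_i^Tv=x_i^Tw+v_0\xi_i$. For $m\le4K$,
$$m\,|x_i^Tw+v_0\xi_i|\le4K\big(r\|w\|+2|v_0|\log n\big)\le\frac n{10}\|w\|+n|v_0|.$$
On the other hand, (7) and (8) give
$$\Phi_{[n]}(v,v_0)\ge3n|v_0|+\|Xw\|_1-|v_0|\|\xi\|_1\ge\frac n{10}\|w\|+n|v_0|.$$
Thus $A_m=[n]$ at every level used in (6).

*A common form for the losses.* On (8), in both cases $L_j(\vartheta)=\Psi_j(y-X\vartheta)$, where
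$$\Psi_j(z)=\min_{|I|\le j}\sum_{i\notin I}|z_i|\quad\text{in (i)},\qquad\Psi_j(z)=\frac K{K+j}\big(3n+\|z\|_1\big)\quad\text{in (ii)}.$$
These functions are deterministic, even, and 1-Lipschitz for $\|\cdot\|_1$, with $0\le\Psi_j(0)\le3n$. In (i) we have $j\le n/20$, and in (ii) we have $K/(K+j)\ge1/4$. So (7) implies
$$\Psi_j(Xv)\ge\Psi_j(0)+\frac n{40}\|v\|.\tag{9}$$
Define
$$g_j(z)=\inf_v\Big\{\frac{40}n\Psi_j(z-Xv)+v_1\Big\}.$$
By (9), $g_j(0)=\frac{40}n\Psi_j(0)\in[0,120]$. Hence $g_j$ is finite and $(40/n)$-Lipschitz for $\|\cdot\|_1$. Substituting $\vartheta=\theta\pm v$ in (3) and using evenness gives
$$G_j^\pm=\pm\theta_1+g_j(\pm\xi).$$
On (8), all the values $g_j(\pm\xi)$ lie in $[-80,200]$, so $s(Z)=K$.

*Sampling error.* On (8) we have $T(Z)=\theta_1+F(\xi)$, where
$$F(z)=\frac1{2(K+1)}\sum_{j=K}^{2K}\big(g_j(z)-g_j(-z)\big).$$
The function $F$ is odd and the noise is symmetric, so $\mathbb E[F(\xi)\mid X]=0$. It is also $(40/n)$-Lipschitz in each coordinate, so the Efron–Stein inequality gives $\mathrm{Var}(F(\xi)\mid X)\le6400/n$. Thus $|F(\xi)|\le800/\sqrt n$ with probability at least $0.99$. The sample size conditions ensure $K\ge Ck$, and Lemma 1 completes (i) and (ii).

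*Part (iii).* Take $K=\lceil Ck\rceil$ and use $5K$ disjoint blocks of size $n_0=Cd$. When (7) holds in a block, its Gram matrix is at least $(n_0/10)I$. Its least squares estimate of $\theta_1$ is then conditionally unbiased, with variance at most $40/n_0$. Each block estimate is therefore within $1$ of $\theta_1$ with probability at least $0.998$. With probability at least $0.99$, fewer than $K$ blocks fail.

Let $G_j^+$ be the $(K+j)$th largest block estimate, and define $G_j^-$ likewise from the negated estimates. These are ladders, since one record affects one block. When fewer than $K$ blocks fail, $|G_j^\pm\mp\theta_1|\le1$ for all $j$. Apply Lemma 1 with $W=2$. ∎

## 5 Private estimators certify their designs

Given a mechanism $M$ and a matrix $X\in\mathbb R^{n\times d}$, consider the following *simulation test*. Independently draw a Haar orthogonal matrix $O$, a parameter $\theta\sim\mathsf N(0,\frac{R^2}{25d}I_d)$, and noise $\xi\sim\mathsf N(0,I_n)$, where $R=1000\,\alpha d/\sqrt\delta$. Accept if
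$$\big|M(XO,\;XO\theta+\xi)-\theta_1\big|\le\alpha.$$

**Lemma 3.** *Let $M$ be $(\varepsilon,\delta)$-differentially private.*

*(a) Suppose $M$ is $\alpha$-accurate on the members of $\mathcal L_d(r)$ with standard normal noise and $\|\theta\|\le R$. If the rows of $X$ are i.i.d., satisfy (1), and have norm at most $r$, the test accepts with probability at least $0.64$.*

*(b) If $\|Xv\|_0\le k/2$ for some unit vector $v$, the test accepts with probability at most $0.2$.*

*Proof.* (a) The class is rotation invariant, and $\|\theta\|\le R$ with probability at least $24/25$. The acceptance probability is therefore at least $\frac{24}{25}\cdot\frac23$.

(b) The vector $w=O^Tv$ is uniform on the sphere. The density of $w_1$ is at most $\sqrt{d/(2\pi)}$, so $|w_1|\ge1/(20\sqrt d)$ except with probability $0.04$. Fix such an $O$.

Form $y'$ from $y=XO\theta+\xi$ by zeroing the responses on the support of $Xv$. Then $y'$ depends on $\theta$ only through its projection onto $w^\perp$. Given that projection, $\xi$, and the coins of $M$, the output $M(XO,y')$ is fixed, while $\theta_1$ is normal with standard deviation at least $R/(100d)$. Hence
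$$\mathbb P\big(|M(XO,y')-\theta_1|\le\alpha\big)\le\frac{100\,\alpha d}R=\frac{\sqrt\delta}{10}.$$
Apply (2) for each fixed $(\theta,\xi)$, using $e^{k\varepsilon/2}=\delta^{-1/2}$, and average. The acceptance probability is at most $0.04+0.1+\sqrt\delta/\varepsilon\le0.19$. ∎

We next convert an arbitrary matrix into an i.i.d. design. Say that $B\in\mathbb R^{N\times d_0}$, with rows $B_e$, is $(t,\tau)$-*flat* if, for every $w$, at least $N/t$ rows satisfy $|B_e^Tw|\ge\tau\|w\|$. Here $t$ is a positive integer. Let
$$f=\sum_{l=1}^t\sigma_lB_{e_l},\tag{10}$$
with independent uniform indices $e_l$ and uniform signs $\sigma_l$.

**Lemma 4.** *Let $U$ be either $f/\tau$ for a $(t,\tau)$-flat matrix, or $3\sigma'$ for a uniform sign vector $\sigma'$. For every $w$ and every real random variable $U'$ independent of $U$,*
$$\mathbb P\big(|U^Tw+U'|\ge\|w\|\big)\ge1/8.$$

*Proof.* For real $p,q$, one of $|q+p|$ and $|q-p|$ is at least $|p|$. Since $U$ is symmetric, it suffices to show $\mathbb P(|U^Tw|\ge\|w\|)\ge1/4$.

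For $f/\tau$, with probability at least $1-e^{-1}$ some sampled row has $|B_{e_l}^Tw|\ge\tau\|w\|$. The same observation, applied to that row's sign, gives probability at least $(1-e^{-1})/2$. For $3\sigma'$, the Paley–Zygmund inequality gives probability at least $(8/9)^2/3$. Both exceed $1/4$. ∎

**Proposition 2.** *Let $M$ satisfy the assumptions of Lemma 3(a). Let $d_0\le d$, and suppose*
$$r\ge\frac{2t}\tau\max_e\|B_e\|+6\sqrt d,\qquad n\le\frac k{20\,t\rho}.$$
*There is a test, using one call to $M$, that accepts with probability at least $0.64$ if $B$ is $(t,\tau)$-flat, and with probability at most $0.3$ if $\|Bv\|_0\le\rho N$ for some $v\ne0$.*

*Proof.* Run the simulation test on $n$ independent rows distributed as
$$x=(2f/\tau,\;6\sigma'),\qquad\sigma'\text{ uniform on }\{\pm1\}^{d-d_0}.$$
These rows have norm at most $r$. Suppose $B$ is flat. Every unit vector has norm at least $1/2$ on one of the two blocks, so Lemma 4 gives (1), and Lemma 3(a) applies.

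Suppose instead that $\|Bv\|_0\le\rho N$. A row is then orthogonal to $(v,0)$ except with probability $t\rho$. By Markov's inequality, at most $k/2$ rows are not orthogonal to it, except with probability $0.1$. Apply Lemma 3(b). ∎

For integer matrices, the absence of sparse vectors implies flatness at a scale of polynomial bit length.

**Lemma 5.** *Let $B$ be an integer matrix with $N$ rows and entries bounded by $H$ in absolute value. If $\|Bw\|_0\ge N/t$ for all $w\ne0$, then $B$ is $(t,\tau)$-flat for $\tau=(NH)^{-N}$.*

*Proof.* Suppose a unit vector $w$ has $|B_e^Tw|\ge\tau$ on fewer than $N/t$ rows. The other rows form a matrix $B'$ of full column rank with $\|B'w\|<\sqrt N\tau$. But $\det(B'^TB')\ge1$ and $\|B'\|_{\rm op}\le NH$. So the least singular value of $B'$ is at least $(NH)^{-(N-1)}\ge\sqrt N\tau$, a contradiction. ∎

### 5.1 Proof of Theorem 2(b)

Suppose $n\le C_0k$, and take $g=40C_0$ in Fact 1. We may assume $gs\le N$. Let $B$ be an integer basis matrix for $V$, and set
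$$d=N,\qquad t=\lceil N/(gs)\rceil,\qquad\rho=s/N.$$
Then $t\rho\le2/g$, so $n\le k/(20t\rho)$. If all nonzero vectors of $V$ have at least $gs$ nonzero entries, Lemma 5 shows that $B$ is flat, with $\log(1/\tau)$ polynomial in the input length. Proposition 2 with $r=\infty$ then distinguishes the two cases of Fact 1 in polynomial time. ∎

## 6 Hard designs from sparse graphs

We use a real Tanner code. Such codes are a known source of well-spread subspaces [21], and forcing a linear dependence with a dense subgraph is familiar from NP-hardness proofs for the spark of a matrix [22]. We need both effects in one construction, with nearly optimal exponents.

Let $q=\lceil400\log\nu\rceil$. Choose $\chi_1,\dots,\chi_\nu\in\{\pm1\}^q$ with $|\chi_i^T\chi_j|\le q/8$ for $i\ne j$. Random vectors have this property with probability $1-o(1)$, by Hoeffding's inequality. For a graph on $[\nu]$ with edge set $E$ and $N=|E|$, define
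$$V=\Big\{c\in\mathbb R^E:\ \sum_{j\sim i}c_{ij}\,\chi_j=0\ \text{ for every vertex }i\Big\}.$$
Taking the inner product of the $i$th constraint with $\chi_j$ shows that every $c\in V$ satisfies
$$|c_{ij}|\le\frac18\sum_{j'\sim i}|c_{ij'}|\qquad\text{for all }j\sim i.\tag{11}$$

In both graph models, $\nu^{1+a}/4\le N\le\nu^{1+a}$ with probability $1-o(1)$, and we restrict to this event. Set
$$t=\lceil2\nu^{4a}\rceil,\qquad\tau=\frac1{2\nu^{1+a}},\qquad\rho=4\nu^{a-1}.$$
These choices give
$$N/t\le\tfrac12\nu^{1-3a},\qquad 2t/\tau\le12\nu^{1+5a},\qquad t\rho\le12\nu^{5a-1}.\tag{12}$$

**Lemma 6.** *For the null graph, with probability $1-o(1)$, an orthonormal basis matrix of $V$ is $(t,\tau)$-flat.*

*Proof.* Write $p=\nu^{a-1}$. For $j\le\nu^{1-3a}$, the probability that some $j$ vertices span at least $2j$ edges is at most
$$\Big(\frac{e\nu}j\Big)^j\Big(\frac{ejp}4\Big)^{2j}\le(2\nu^{-a})^j.$$
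The sum over $j\ge1$ is $o(1)$. Assume no such vertex set exists.

Let $I$ be any set of at most $\frac12\nu^{1-3a}$ edges. Every subset of $I$ has at most twice as many edges as endpoints. By Hall's theorem, we can assign each edge of $I$ to one of its endpoints so that each vertex receives at most two. Applying (11) at the assigned endpoints gives, for every $c\in V$,
$$\|c_I\|_1\le\sum_i\frac28\sum_{j\sim i}|c_{ij}|=\frac12\|c\|_1.$$

Take $I$ to be the $\lfloor\frac12\nu^{1-3a}\rfloor$ coordinates of $c$ of largest magnitude. Some coordinate outside $I$ then has magnitude at least $\|c\|_1/(2N)\ge\tau\|c\|$, and hence so does every coordinate in $I$. This gives at least $N/t$ such coordinates. ∎

In the planted graph, let $E_S$ be the set of edges inside $S$. Note that $|E_S|\le\nu^{2a}\le\rho N$.

**Lemma 7.** *For the planted graph, with probability $1-o(1)$:*

*(a) $V$ contains a nonzero vector supported on $E_S$;*

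*(b) every $c\in V$ not supported on $E_S$ has at least $\nu^{1-3a}$ nonzero entries outside $E_S$.*

*Proof.* (a) With probability $1-o(1)$, we have $|E_S|\ge|S|^{1+a/2}/4>q|S|$. A vector supported on $E_S$ is subject to only $q|S|$ linear constraints.

(b) Let $J$ be the set of vertices outside $S$ that meet the support of $c$, and let $j=|J|\ge1$. By (11), each of them meets at least eight support edges. So at least $4j$ support edges have one endpoint in $J$ and the other in $J\cup S$.

Condition on $S$. Such pairs are edges independently with probability $p$. For $j\le\nu^{1-3a}$, the probability that some $J$ of size $j$ has $4j$ such edges is at most
$$\binom\nu j\binom{j(j+|S|)}{4j}p^{4j}\le\Big(\frac{e\nu\,(j+|S|)^4p^4}j\Big)^j\le(16e\,\nu^{-5a})^j.$$
Here we used $(j+|S|)^4/j\le16\max\{j^3,|S|^4\}\le16\nu^{3-9a}$. The sum over $j\ge1$ is $o(1)$. Outside this event $j>\nu^{1-3a}$, which proves (b). ∎

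### 6.1 Proofs of Theorem 2(a) and Corollary 1

We may assume $\gamma<1/2$. Take $a=\gamma/10$. Given a graph on $\nu$ vertices, let $B$ be an orthonormal basis matrix of $V$, so that its rows have norm at most $1$. Set
$$d=\big\lceil(2\nu^{1+5a})^{1/\omega}\big\rceil .$$
Then $d_0\le N\le d$, and (12) gives
$$2t/\tau+6\sqrt d\le12d^\omega\le r.$$
Since $(1+5a)(1-\gamma)<1-5a$, for large $\nu$ we also have
$$n\le k\,d^{\,\omega-\gamma}\le k\,(3\nu^{1+5a})^{1-\gamma}\le\frac{k\,\nu^{1-5a}}{240}\le\frac k{20t\rho}.$$
Proposition 2 therefore applies. By Lemmas 6 and 7(a), its test accepts a typical null graph with probability at least $0.64$, and a typical planted graph with probability at most $0.3$. Repeating the test $\nu$ times distinguishes the two with error $o(1)$. This takes time polynomial in $\nu$, contradicting Conjecture 1.

For Corollary 1, use the same random design with zero responses, and accept if $\widehat\lambda>0$. A typical null graph is accepted with probability at least $2/3$. For a typical planted graph, with probability at least $0.9$, zeroing at most $k/2$ rows makes the design singular. By (2), the acceptance probability is then at most $0.1+\delta^{-1/2}(\delta+\delta/\varepsilon)\le0.2$. ∎

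### 6.2 Proof of Theorem 3(b)

Again assume $\gamma<1/2$ and take $a=\gamma/10$. We use the estimator to find, in the planted graph, a nonzero $c\in V$ with $\|c\|_0\le\nu^{2a}$. Such a vector can be verified, and by Lemma 6 a typical null graph has none. This contradicts Conjecture 1. We work on the events of Lemma 7.

*Isolating one sparse vector.* Number the edges $1,\dots,N$. Let $V_l$ be the subspace of vectors in $V$ that vanish on the first $l$ edges. Take the largest $l$ for which $V_l$ contains a nonzero vector $c^\star$ supported on $E_S$. The algorithm tries every $l$, so we may suppose it knows this one. By maximality, $c^\star_{l+1}\ne0$, and we normalize this entry to $1$.

Compute an integer basis matrix $B\in\mathbb Z^{N\times d_0}$ of $V_{l+1}$, and a rational $b\in V_l$ with $b_{l+1}=1$. Then
$$c^\star=b-B\beta\qquad\text{for some }\beta\in\mathbb R^{d_0}.$$
No nonzero vector of $V_{l+1}$ is supported on $E_S$. By Lemmas 7(b) and 5, the rows of $B$ outside $E_S$ form a $(t,\tau_0)$-flat matrix, for a known $\tau_0=2^{-\mathrm{poly}(\nu)}$. In particular, $\beta$ is the unique solution of $B_e^T\beta=b_e$ for $e\notin E_S$, so it is rational with polynomial bit length. It remains to find $\beta$.

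*A logistic model that reveals one more bit.* Suppose we know $\beta^0$ and $h$ with $\|\beta-\beta^0\|_\infty\le h$. Initially we take $\beta^0=0$ and $h=2^{\mathrm{poly}(\nu)}$. Let $d=\lceil\nu^{1+a}\rceil+1$. To refine coordinate $i$, let $\Gamma$ be the $d_0\times d_0$ diagonal matrix with $\Gamma_{ii}=1$ and all other diagonal entries equal to $d$. Put
$$\phi=\Gamma^{-1}(\beta-\beta^0)/h,\qquad\text{so that }\|\phi\|\le\sqrt2.$$

Draw $f$ as in (10), and let $f'$ be the same signed sum of the entries of $b$. Draw independent uniform signs $\zeta\in\{\pm1\}$ and $\sigma'\in\{\pm1\}^{d-d_0-1}$. Generate the record
$$x=8\Big(\frac{\Gamma f}{\tau_0},\ \ \zeta-\frac{f'-f^T\beta^0}{h\tau_0},\ \ \sigma'\Big),\qquad\mathbb P(y=1\mid f,f',\zeta,\sigma')=\frac1{1+e^{-\zeta}}.$$
This requires no knowledge of $S$ or $\beta$.

Call the record *clean* if none of its $t$ sampled edges lies in $E_S$, and let $P$ be the law of a clean record. For a clean record $f'=f^T\beta$, and therefore
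$$x^T(w,s,w')=8\Big(\frac{f^T\Gamma(w-s\phi)}{\tau_0}+s\zeta+\sigma'^Tw'\Big).$$
In particular, $\theta=(\phi,1,0)/8$ satisfies $x^T\theta=\zeta\in\{\pm1\}$. So $P$ is a logistic model with parameter $\theta$.

To check (1), let $(w,s,w')$ be a unit vector.

- If $|s|\ge1/8$, the symmetry of $\zeta$ gives probability at least $1/2$.
- If $\|w'\|\ge1/2$, apply Lemma 4 to $\sigma'$.
- Otherwise $\|w\|\ge0.85$, so $\|\Gamma(w-s\phi)\|\ge0.85-\sqrt2/8>1/2$. Apply Lemma 4 to $f$.

Thus $P\in\mathcal G_d$.

*The unclean records are too rare to matter.* Our records have law $(1-\eta)P+\eta Q$ for some $Q$, where
$$\eta\le t\rho\le12\nu^{5a-1}=o(d^{-1+\gamma}).$$
An estimator with the stated tolerance to contamination therefore succeeds with probability at least $2/3$. For a private mechanism, couple our sample with one from $P^n$ at expected Hamming distance at most $n\eta$. By (2), the output laws are within $2n\eta\varepsilon=o(1)$ in total variation, so the mechanism succeeds with probability at least $0.6$.

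In either case, move coordinate $i$ to the first position and take the median of $\nu$ independent runs. This estimates $\theta_i=(\beta_i-\beta^0_i)/(8h)$ within $1/20$, except with probability $e^{-\Omega(\nu)}$. Clip the result to $[-1,1]$ and round it to a multiple of $1/40$. The error is now at most $1/16$, so we learn $\beta_i$ within $h/2$.

Doing this for every $i$ halves $h$, and bit lengths grow only additively. After polynomially many rounds, continued fractions recover $\beta$ exactly, and hence $c^\star$. ∎

## 7 Discussion

For anti-concentrated covariates, nuisance parameters add nothing to the statistical price of privacy. In polynomial time they multiply the privacy term in the sample size by $\min\{r,d\}$, because a private estimator must in effect certify that its design survives the deletion of about $k$ rows.

Three questions remain. First, the tight exponent rests on Conjecture 1, and from $\mathsf{NP}$-hardness we obtain only a superconstant gap. Proposition 2 would convert any stronger inapproximability result for sparse vectors into a stronger privacy lower bound. Second, above the threshold, the privacy error in Theorem 1(ii) exceeds the optimum by a factor $r+\log n$, and we have not determined the best efficient rate there. Third, our hard designs are far from Gaussian, and the logistic ones have very large covariates. It would be useful to know which tail conditions, satisfied by real data, allow smaller samples.

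## A Technical appendices

### A.1 Proof of Lemma 1

Let $Z,Z'$ be neighbors. If $s(Z)=s\ge2$, then for each ladder
$$G_{K-s+1}(Z')\le G_{K-s}(Z),\qquad G_{2K+s-1}(Z')\ge G_{2K+s}(Z).$$
So $s(Z')\ge s-1$, and $s(\cdot)$ has sensitivity one.

If $s(Z)\ge1$, then $G_{j+1}(Z)\le G_j(Z')\le G_{j-1}(Z)$ for $K\le j\le2K$, and all these values are finite. Summing and telescoping shows that $\sum_{j=K}^{2K}G_j$ changes by at most $W$. Hence $|T(Z)-T(Z')|\le W/K$.

If either $s(Z)\ge1$ or $s(Z')\ge1$, each of the two Laplace variables therefore contributes privacy loss at most $\varepsilon/2$. If $s(Z)=s(Z')=0$, both outputs equal $\perp$ with probability $1-\delta/2$. This proves privacy. The accuracy claim follows from Laplace tail bounds. ∎

### A.2 Proof of Proposition 1

Take $x=6\sigma'$ for a uniform sign vector $\sigma'$, which satisfies (1) by Lemma 4. If $n<d$, the design has a null vector. If $n\le k/2$, every $v$ has $\|Xv\|_0\le k/2$. In either case the two parts of Lemma 3 contradict each other.

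For the error bound, use standard normal noise and compare $\theta=0$ with $\theta=he_1$. The divergence per record is $18h^2$. By Pinsker's inequality, the total variation distance is at most $3h$ for one record and $3h\sqrt n$ for the sample. Coupling the records and using (2), the outputs are within $\min\{3h\sqrt n,\,6hn\varepsilon\}$ in total variation. When this is below $1/3$, accuracy forces $\alpha\ge h/2$. ∎

### A.3 Proof of Theorem 3(a)

Let $\ell_\vartheta(x,y)=\log(1+e^{-yx^T\vartheta})$ and $\bar\ell_\vartheta=\min\{\ell_\vartheta,4\}$. Note that $\bar\ell_\theta=\ell_\theta$ almost surely. For a numerical constant $c>0$,
$$\mathbb E[\bar\ell_\vartheta-\ell_\theta\mid x]\ge c\min\{1,\,|x^T(\vartheta-\theta)|^2\}.$$
When $|x^T\vartheta|\le3$, no truncation occurs, and this is strong convexity on $[-3,3]$. Otherwise, the label has the opposite sign to $x^T\vartheta$ with probability at least $1/(1+e)$. Then $\mathbb E[\bar\ell_\vartheta\mid x]\ge0.8$, while $\mathbb E[\ell_\theta\mid x]\le\log2<0.7$.

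By (1), the excess risk is thus at least a constant $c_0>0$ whenever $\|\vartheta-\theta\|\ge1/64$. The functions $\bar\ell_\vartheta$ are bounded and have VC-subgraph dimension $O(d)$. So for $n\ge Cd$, with probability at least $0.999$,
$$\sum_i\bar\ell_\vartheta(x_i,y_i)\ge\sum_i\ell_\theta(x_i,y_i)+\frac{c_0n}2\qquad\text{whenever }\|\vartheta-\theta\|\ge\tfrac1{64}.\tag{13}$$

Partition $[-1,1]$ into 128 equal intervals. Give an interval $I$ the score $\inf_{\vartheta:\,\vartheta_1\in I}\sum_i\bar\ell_\vartheta(x_i,y_i)$, which has sensitivity $4$. By (13), when $n\varepsilon\ge C$ the exponential mechanism [23] selects an interval within $1/64$ of $\theta_1$ with probability at least $0.9$. Its midpoint has error below $1/20$.

For the efficient mechanism, use $C/\varepsilon$ blocks of size $Cd$. On each block, minimize the convex loss $\sum_i\ell_\vartheta(x_i,y_i)$ over the unit ball to additive error $1$. Since $\ell_\vartheta\ge\bar\ell_\vartheta$, (13) shows that each fit is within $1/64$ of $\theta$ with probability at least $0.999$. Let each block vote for the interval containing its first coordinate. With probability at least $0.99$, at least 90% of the votes go to at most three intervals within $1/64$ of $\theta_1$. The exponential mechanism on the vote counts then selects one of them with probability at least $0.9$. ∎
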